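# THE BIAS THRESHOLD FOR THE CRAMÉR-RAO BOUND IN EXPONENTIAL FAMILIES ON FINITE SETS

Claude

*Autonomous unpublished manuscript*

In some models the Cramér-Rao bound can be attained asymptotically, but not by unbiased estimators, for which a larger bound holds. The paper asks how small the bias must be for the larger bound to take over. The question is answered for exponential families on a finite sample space and unbiasedly estimable functionals, with the bias measured uniformly over the whole parameter space and accuracy measured by the mean squared error. If the two bounds differ and the sufficient statistic is badly approximable in the Diophantine sense, the Cramér-Rao bound is attainable with bias at most $\exp[-L_n]$ if and only if $L_n=o(n^\gamma)$, for an explicit $\gamma>1$. The larger bound is in force if and only if $L_n/n^\gamma\to\infty$. For a statistic with values $0,1,\sqrt2$ we have $\gamma=3/2$. For logistic regression with $s\ge3$ doses, the critical exponent is $s/2$ for almost every design.

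*AMS subject classifications:* 62F12, 62F10, 11J13.
*Keywords and phrases:* Cramér-Rao bound, asymptotic unbiasedness, exponential families, Diophantine approximation.

## 1 Introduction

Pfanzagl (2001) shows that the Cramér-Rao bound remains valid asymptotically if unbiasedness is weakened to asymptotic unbiasedness on shrinking $\chi^2$-neighbourhoods. In his introduction he recalls that exact unbiasedness is a different matter. There are models in which efficient estimator sequences exist, while the best unbiased estimators have a larger asymptotic variance (see Portnoy, 1977, and Pfanzagl, 1993 and 1994, Example 2.7.3). Such a model has two bounds, one for negligible bias and one for zero bias. It seems not to have been asked at which size of the bias one passes from the first to the second.

Consider the family on three points with probabilities proportional to $1,e^\vartheta,e^{\sqrt2\vartheta}$, and estimate the probability of the middle point. The best unbiased estimator is the relative frequency. At $\vartheta=0$ its variance is more than 18 times the Cramér-Rao bound. We shall see that one estimator sequence attains the Cramér-Rao bound at every $\vartheta$ with a bias of at most $\exp[-L_n]$, uniformly in $\vartheta\in\mathbb R$, whenever $L_n=o(n^{3/2})$. If $L_n/n^{3/2}\to\infty$, no estimator with such a bias is asymptotically better than the relative frequency.

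The present paper establishes results of this kind for exponential families on finite sets. The mechanism is as follows. A very small bias on the real parameter space remains small at complex parameters, up to a distance of order $L_n/n$. Some of these distant parameters give complex measures which lie in a shrinking $\chi^2$-neighbourhood of the true distribution, in directions not tangent to the family. They impose additional constraints on the estimator. The main work is to show that there is no other obstruction.

Portnoy (1977) proved the efficiency of minimum variance unbiased estimators in exponential families under a lattice or smoothness condition. The results for exactly zero bias below are essentially contained in this and the other work cited above; what is new is the transition. The lower bounds of Low (1995) and Derumigny and Schmidt-Hieber (2023) also trade bias against variance, but their inequalities compare real probability measures. Diophantine conditions are familiar from the central limit theorem for discrete variables (see Bobkov, 2018). The closest analytic result is that of Coman and Poletsky (2010). They determine how small a normalized polynomial of degree $n$ can be on a compact piece of the curve $(e^z,e^{\lambda z})$, and find an exponent of order $n^2\log n$ for most $\lambda$. In our problem a gradient and a variance have to be controlled as well, and the exponent is different.

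Section 2 contains the general theorem. Explicit thresholds are derived in Section 3 and applied to examples in Section 4. The lemmas, among them the construction on which the existence results rest, are in Section 5.

## 2 The general result

Let $X=\{0,1,\dots,m\}$. We identify $\mathbb R^m$ with the functions on $X$ vanishing at $0$. The Euclidean norm is $|\cdot|$, and the scalar product $\langle\cdot,\cdot\rangle$ is extended bilinearly to $\mathbb C^m$. Given $h:X\to(0,\infty)$ with $h(0)=1$, let

$$P_\eta\{x\}:=h(x)e^{\eta(x)}/Z(\eta),\qquad Z(\eta):=\sum_{x\in X}h(x)e^{\eta(x)}.\tag{2.1}$$

We consider the exponential family $\mathfrak P=\{P_\eta:\eta\in V\}$, where $V\subset\mathbb R^m$ is a linear subspace of dimension $d\ge1$. Expectation under $P_\eta^n$ is denoted by $\mathbb E_\eta$.

A *polynomial* is a real polynomial $F$ in $P\{0\},\dots,P\{m\}$. We write $F(\eta)$ for $F(P_\eta)$, and $\nabla F$ for the gradient with respect to $\eta\in\mathbb R^m$. The expectation of an estimator based on $n$ observations is a polynomial of degree at most $n$. Conversely, every such polynomial has a symmetric estimator $U_n[F]$, its $U$-statistic, which is unbiased for all $P$. We therefore assume that the functional $\kappa$ to be estimated is a polynomial.

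Let $I(\eta)$ be the covariance matrix of $(1_{\{1\}},\dots,1_{\{m\}})$ under $P_\eta$, and let $\|a\|_\eta^2:=\langle a,I(\eta)^{-1}a\rangle$. For a subspace $S\supset V$ and $\eta\in V$, the Cramér-Rao bound in the family $\{P_\zeta:\zeta\in S\}$ is

$$\sigma_S^2(\eta):=\sup_{w\in S\setminus\{0\}}\frac{\langle w,\nabla\kappa(\eta)\rangle^2}{\langle w,I(\eta)w\rangle}=\min_{a\in S^\perp}\|\nabla\kappa(\eta)-a\|_\eta^2 .\tag{2.2}$$

For $S=V$ we denote the minimizer by $v(\eta)\in V^\perp$. It is smooth in $\eta$, and

$$\nabla\kappa(\eta)-v(\eta)=I(\eta)w(\eta)\quad\text{with } w(\eta)\in V.\tag{2.3}$$

Let $W$ be the smallest subspace which contains $V$ and is spanned by integer vectors, and let $k:=\dim W$. We assume throughout that $k>d$. (The case $k=d$ is the lattice case.) For $R\ge1$ and $R>0$, respectively, let

$$\Delta(R):=\min\{\operatorname{dist}(l,V):\ l\in\mathbb Z^m\setminus V,\ |l|\le R\},\tag{2.4}$$

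$$\Gamma(R):=\sup_{u\in W}\inf\{|u-y-l|:\ y\in V,\ |y|\le R,\ l\in\mathbb Z^m\cap W\}.\tag{2.5}$$

Both functions are nonincreasing and bounded, and $0<\Delta\le1$. By Kronecker's theorem and compactness of the torus $W/(\mathbb Z^m\cap W)$, we have $\Gamma(R)\to0$ as $R\to\infty$.

**Definition 2.1** *An estimator $\kappa^{(n)}$ is unbiased to precision $L\in[0,\infty]$ if*

$$\sup_{\eta\in V}|\mathbb E_\eta\kappa^{(n)}-\kappa(\eta)|\le e^{-L}.$$

*For a fixed $\eta_0\in V$, $M_n(L)$ denotes the infimum of $n\,\mathbb E_{\eta_0}(\kappa^{(n)}-\kappa(\eta_0))^2$ over all such estimators.*

If the argument of $\sigma_V^2$ or $\sigma_W^2$ is omitted, it is $\eta_0$.

**Theorem 2.2** *Let $n\le L_n<\infty$ and $R_n:=L_n/(80n)$. Then*

$$\sigma_V^2\le\liminf_{n\to\infty}M_n(L_n)\le\limsup_{n\to\infty}M_n(L_n)\le\sigma_W^2.\tag{2.6}$$

*(a) If $n^{1/2}\Delta(AL_n/n)\to\infty$ for every $A\ge1$, there is an estimator sequence, unbiased to precision $L_n$ for all large $n$, such that*

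$$\lim_{n\to\infty}n\,\mathbb E_\eta(\kappa^{(n)}-\kappa(\eta))^2=\sigma_V^2(\eta)\qquad\text{for every }\eta\in V.\tag{2.7}$$

*(b) If $n^{1/2}\Gamma(R_n)\to0$, then $M_n(L_n)\to\sigma_W^2$.*

*Assume now that $\sigma_V^2<\sigma_W^2$.*

*(c) If $\limsup n^{1/2}\Gamma(R_n)<\infty$, then $\liminf M_n(L_n)>\sigma_V^2$.*

*(d) If $\liminf n^{1/2}\Delta(AL_n/n)>0$ for every $A\ge1$, then $\limsup M_n(L_n)<\sigma_W^2$.*

*All assertions remain true if $n$ is restricted to an infinite subset of $\mathbb N$.*

The restriction $L_n\ge n$ does not hide any part of the transition, as the following corollary shows.

**Corollary 2.3** *For every $A\ge1$, relation (2.7) can be achieved with precision $An$. On the other hand, $M_n(\infty)\to\sigma_W^2$.*

**Proof** The first assertion follows from (a). For the second, choose $L_n$ so large that (b) applies, and use step (i) below. ∎

Thus $\sigma_W^2$ is the bound for exactly unbiased estimators. In particular, it does not depend on the polynomial chosen to represent $\kappa$ on $\mathfrak P$.

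**Remark 2.1** Pfanzagl's bounds refer to a truncated variance, whereas Definition 2.1 uses the full mean squared error. Truncation would conceal the phenomenon, at least if randomization is admitted. Let $\kappa^{(n)}$ be efficient, and let $B_n$ be an independent Bernoulli variable with mean $1/n$. Then $\kappa^{(n)}+nB_n(U_n[\kappa]-\kappa^{(n)})$ is exactly unbiased, and it agrees with $\kappa^{(n)}$ with probability tending to one.

**Proof of Theorem 2.2** We use the notation $\xi_n$ and $\rho_n$ of Lemma 5.1.

(i). Let $a\in\mathbb Z^m\cap W^\perp$. Since $e^{\eta(x)}=P_\eta\{x\}/(h(x)P_\eta\{0\})$, the function

$$\big(e^{\langle a,\eta\rangle}-1\big)\prod_{x\in X}P_\eta\{x\}^N$$

is a polynomial if $N$ is large. It vanishes on $W$, and its gradient at $\eta_0$ is a positive multiple of $a$. These vectors $a$ span $W^\perp$. By (2.2), subtracting a linear combination of such polynomials from $\kappa$ gives a polynomial $\tilde\kappa$ with $\tilde\kappa=\kappa$ on $V$ and $\|\nabla\tilde\kappa(\eta_0)\|^2_{\eta_0}=\sigma_W^2$. Lemma 5.1, applied to $U_n[\tilde\kappa]$, yields $\limsup M_n(\infty)\le\sigma_W^2$. This proves the last inequality in (2.6).

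(ii). In steps (ii)–(iv) all quantities refer to $\eta_0$. Choose $\kappa^{(n)}$, unbiased to precision $L_n$, which attains $M_n(L_n)$ up to $1/n$. Put

$$K_n:=n^{1/2}(\kappa^{(n)}-\kappa(\eta_0)),\qquad Y_n:=n^{1/2}(\kappa^{(n)}-U_n[\kappa]),$$

$$\varphi_n(u):=\mathbb E\big(Y_n\exp[i\langle u,\xi_n\rangle]\big),\qquad u\in\mathbb R^m.$$

By (i), $\mathbb EY_n^2$ is bounded. By Schwarz's inequality, the first and second derivatives of $\varphi_n$ are therefore bounded, uniformly in $n$ and $u$.

The modulus of $\varphi_n$ is periodic with respect to $2\pi n^{1/2}\mathbb Z^m$, and $2\pi R_n\le L_n/(12n)$. Hence Lemma 5.2 gives, for large $n$,

$$|\varphi_n(u)|\le n^{1/2}e^{-L_n/4}\quad\text{for } u\in\Sigma_n:=2\pi n^{1/2}\big(\{y\in V:|y|\le R_n\}+\mathbb Z^m\big).\tag{2.8}$$

The right side tends to zero. Moreover, by Lemma 5.1,

$$\mathbb E\big(K_n\langle u,\xi_n\rangle\big)=\langle u,\nabla\kappa\rangle-i\langle u,\nabla\varphi_n(0)\rangle.\tag{2.9}$$

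(iii). Suppose that $\varphi_n\to0$ pointwise on a subspace $S\supset V$. Since the second derivatives are bounded, it follows that

$$\langle u,\nabla\varphi_n(0)\rangle\to0\qquad\text{for }u\in S.\tag{2.10}$$

Relations (2.9), (2.10) and Schwarz's inequality imply $\liminf\mathbb EK_n^2\ge\sigma_S^2$.

Every $u\in V$ belongs to $\Sigma_n$ for large $n$. So we may take $S=V$, which proves the first inequality in (2.6). Every $u\in W$ is within distance $2\pi n^{1/2}\Gamma(R_n)$ of $\Sigma_n$. Under the condition of (b) we may therefore take $S=W$, which proves (b).

(iv). To prove (c), assume that $\mathbb EK_n^2\to\sigma_V^2$ along a subsequence. Let $v,w$ be as in (2.3). Then $\langle w,\nabla\kappa\rangle=\langle w,Iw\rangle=\sigma_V^2$. By (2.9) and (2.10),

$$\mathbb E(K_n-\langle w,\xi_n\rangle)^2\to0 .$$

By Lemma 5.1 and (2.3), this means that $Y_n+\langle I^{-1}v,\xi_n\rangle\to0$ in quadratic mean. The central limit theorem and uniform integrability now give

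$$\varphi_n(u_n)\to-i\langle v,u\rangle\exp[-\langle u,Iu\rangle/2]\qquad\text{whenever }u_n\to u.\tag{2.11}$$

Since $\sigma_V^2<\sigma_W^2$, relation (2.2) shows that $v\notin W^\perp$. Hence $\langle v,\cdot\rangle$ is unbounded above on $W$. All points of $W$ are within a bounded distance of $\Sigma_n$. Consequently there is a bounded sequence $u_n\in\Sigma_n$ with $\langle v,u_n\rangle\ge1$. Along a convergent subsequence, (2.11) contradicts (2.8).

(v). We turn to (a). A diagonal argument gives $A_n\to\infty$ with $n^{1/2}\Delta(A_n^2L_n/n)\ge A_n$. In particular, $A_n\le n^{1/2}$. Put

$$D:=\lceil n/A_n\rceil,\qquad R:=\lceil4A_nL_n/n\rceil,\qquad n_1:=\lceil(nD)^{1/2}\rceil,\qquad n_2:=n-n_1 .$$

Then $D\to\infty$, $R\to\infty$, $D/n_1\to0$, $n_1/n\to0$ and $DR\ge4L_n$. For every fixed $C$ and large $n$, we have $\Delta(CR)\ge A_nn^{-1/2}\ge D^{-1/2}$. Thus Lemma 5.4 applies with $\varepsilon=1$.

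Fix a closed ball $\mathcal K\subset V$. Let $\hat\eta\in\mathcal K$ minimize the Euclidean distance of $P_{\hat\eta}$ from the empirical distribution of the first $n_1$ observations. The map $\eta\mapsto P_\eta$ is bi-Lipschitz on $\mathcal K$. For $\eta\in\mathcal K$ and $r:=|\hat\eta-\eta|$, Hoeffding's inequality therefore gives $P^n_\eta\{r>t\}\le C\exp[-cn_1t^2]$. Since $D/n_1\to0$, we have for every fixed $C$

$$\mathbb E_\eta e^{CDr^2}=O(1),\qquad\mathbb E_\eta\big(Dr^2e^{CDr^2}\big)\to0,\tag{2.12}$$

uniformly on $\mathcal K$.

Let $F$ be the polynomial of Lemma 5.4 for $\hat\eta$ and the unit vector $v(\hat\eta)/|v(\hat\eta)|$, multiplied by $|v(\hat\eta)|$. If $v(\hat\eta)=0$, let $F=0$. Define

$$\kappa^{(n)}:=U_{n_2}[\kappa-F],$$

computed from the last $n_2$ observations. Given the first $n_1$ observations, its bias is at most $Ce^{-2L_n}$ on all of $V$, by (5.5). Hence it is unbiased to precision $L_n$ for large $n$.

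By (5.2), applied conditionally,

$$n_2\,\mathbb E_\eta(\kappa^{(n)}-\kappa(\eta))^2=\mathbb E_\eta\|\nabla\kappa(\eta)-\nabla F(\eta)\|_\eta^2+n_2\,\mathbb E_\eta\rho_{n_2}(\kappa-F,\eta)+o(1).$$

By (5.6), (2.12) and the smoothness of $v(\cdot)$, we have $\mathbb E_\eta|\nabla F(\eta)-v(\eta)|^2\to0$. So the first term tends to $\sigma_V^2(\eta)$. The second term is $O(D/n)$, by (5.7) and (2.12).

This proves (2.7) uniformly on $\mathcal K$, for estimators which are unbiased to precision $L_n$ on all of $V$. Letting $\mathcal K$ increase to $V$ sufficiently slowly with $n$, we obtain (a).

(vi). To prove (d), replace $\kappa$ by $\tilde\kappa$. This changes neither $M_n$ nor $\sigma_V^2$. For $v=v(\eta_0)$, relation (2.3) then gives

$$\langle\nabla\tilde\kappa(\eta_0),I(\eta_0)^{-1}v\rangle=\|v\|^2_{\eta_0}=\sigma_W^2-\sigma_V^2>0.$$

Let $C\ge1$ be the constant of Lemma 5.4 for a ball containing $\eta_0$. Put $D:=\lfloor n/C\rfloor$ and $R:=\lceil4CL_n/n\rceil$. For large $n$ we have $DR\ge2L_n$ and, by assumption, $\Delta(CR)\ge\varepsilon D^{-1/2}$ with a fixed $\varepsilon\in(0,1]$.

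Take $F$ from Lemma 5.4, for $\hat\eta=\eta_0$ and the unit vector $v/|v|$. For $0<t\le1$, the estimator $U_n[\tilde\kappa-tF]$ is unbiased to precision $L_n$. By (5.2), (5.6) and (5.7),

$$\limsup_{n\to\infty}M_n(L_n)\le\sigma_W^2-2t\,|v|^{-1}(\sigma_W^2-\sigma_V^2)+C't^2,$$

with $C'$ independent of $t$. For small $t$ this is less than $\sigma_W^2$.

None of the steps requires that $n$ run through all of $\mathbb N$. ∎

## 3 Applications to families of a given Diophantine type

Let $V_0$ be the linear span of $V\cap\mathbb Z^m$, and let $d_1:=d-\dim V_0$. Since $k>d$, we have $d_1\ge1$. Put

$$\omega:=\frac{d_1}{k-d},\qquad\gamma:=1+\frac1{2\omega}=1+\frac{k-d}{2d_1}.\tag{3.1}$$

We call $V$ *badly approximable* if, for some $c>0$,

$$\Delta(R)\ge cR^{-\omega}\qquad\text{for }R\ge1.\tag{3.2}$$

**Theorem 3.1** *Let $V$ be badly approximable, let $\sigma_V^2<\sigma_W^2$, and let $n\le L_n<\infty$. Then*

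$$M_n(L_n)\to\sigma_V^2\quad\text{if and only if}\quad L_n/n^\gamma\to0,$$

$$M_n(L_n)\to\sigma_W^2\quad\text{if and only if}\quad L_n/n^\gamma\to\infty.$$

*In the first case, one estimator sequence of precision $L_n$ attains the Cramér-Rao bound at every $\eta\in V$.*

A weaker condition, which holds almost everywhere in the examples of Section 4, still determines the exponent.

**Theorem 3.2** *Assume that for every $\epsilon>0$ there is $c>0$ such that*

$$\Delta(R)\ge cR^{-\omega-\epsilon}\qquad\text{for }R\ge1.\tag{3.3}$$

*If $1\le\beta<\gamma$, then (2.7) can be achieved with precision $n^\beta$. If $\beta>\gamma$, then $M_n(n^\beta)\to\sigma_W^2$.*

Some arithmetic condition is needed in these theorems. For $k=d+1$ we can say exactly how the exponent depends on the arithmetic of $V$.

**Theorem 3.3** *Assume that $k=d+1$ and that*

$$\omega_*:=\limsup_{R\to\infty}\frac{\log(1/\Delta(R))}{\log R}\in(0,\infty).$$

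*Let $\gamma_*:=1+1/(2\omega_*)$. If $1\le\beta<\gamma_*$, then (2.7) can be achieved with precision $n^\beta$. If $\beta>\gamma_*$, then $\limsup M_n(n^\beta)=\sigma_W^2$.*

**Proof of Theorem 3.1** By Lemma 5.5 with $\epsilon=0$, we have $\Gamma(R)\le CR^{-\omega}$. With $\tau_n:=L_n/n^\gamma$,

$$n^{1/2}(L_n/n)^{-\omega}=\tau_n^{-\omega}.$$

Hence Theorem 2.2(a) applies if $\tau_n\to0$, and (b) applies if $\tau_n\to\infty$. Part (c) applies to any subsequence on which $\tau_n$ is bounded away from $0$, and (d) to any subsequence on which $\tau_n$ is bounded. ∎

**Proof of Theorem 3.2** Lemma 5.5 gives $\Gamma(R)\le R^{-\omega+o(1)}$ as $R\to\infty$. For $L_n=n^\beta$, Theorem 2.2(a) applies if $(\beta-1)\omega<1/2$, and (b) applies if $(\beta-1)\omega>1/2$. ∎

**Proof of Theorem 3.3** The first assertion follows from Theorem 2.2(a).

Let $\beta>\gamma_*$ and $L_n=n^\beta$. Since $R_{n+1}/R_n\to1$, the definition of $\omega_*$ gives a subsequence along which $n^{1/2}\Delta(R_n)\to0$. Let $l_n$ attain the minimum in $\Delta(R_n)$, and let $l_n''$ be its projection on $V^\perp$. Integer points outside $W$ have a distance from $W$ which is bounded away from zero. Hence $l_n\in W$ eventually, and $l_n''$ spans the line $W\cap V^\perp$.

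The points $u_n:=2\pi n^{1/2}l''_n$ belong to $\Sigma_n$ and tend to $0$. Since $\omega_*<\infty$, their norms are bounded below by a negative power of $n$. By (2.8), $\varphi_n(u_n)-\varphi_n(0)=o(|u_n|)$. As the second derivatives of $\varphi_n$ are bounded, (2.10) holds for $u\in W\cap V^\perp$ along the subsequence. It also holds on $V$, hence on $W$. The assertion follows as in step (iii) of the proof of Theorem 2.2. ∎

## 4 Applications to particular models

**Example 4.1** Let $m=2$, and let the probabilities be proportional to $1,e^\vartheta,e^{\lambda\vartheta}$, with $\lambda$ irrational. Then $V=\mathbb R(1,\lambda)$, $W=\mathbb R^2$ and $\gamma=3/2$. The distance of $(l_1,l_2)$ from $V$ is proportional to $|l_1\lambda-l_2|$.

Take $\kappa(P)=P\{1\}$. The indicator of $\{1\}$ is not an affine function of the sufficient statistic, so $\sigma_V^2<\sigma_W^2$ everywhere. At $\vartheta=0$,

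$$\sigma_W^2=\frac29,\qquad\sigma_V^2=\frac{(2-\lambda)^2}{18(1-\lambda+\lambda^2)}.$$

For $\lambda=\sqrt2$, condition (3.2) follows from $|2l_1^2-l_2^2|\ge1$. Theorem 3.1 then gives the assertions made in Section 1.

If $\lambda$ has the finite irrationality exponent $\mu$, then $\omega_*=\mu-1$. By Theorem 3.3, the critical exponent for efficiency is $1+1/(2\mu-2)$. Since every $\mu\in[2,\infty)$ occurs, so does every critical exponent in $(1,3/2]$.

**Example 4.2** Consider logistic regression with intercept and slope, with $n$ replications at each of the doses $z_1=0$, $z_2=1$, $z_3,\dots,z_s$, where $s\ge3$. Here $X=\{0,1\}^s$, and $V$ consists of the functions

$$x\mapsto\sum_{j=1}^s(\vartheta_1+\vartheta_2z_j)x_j .$$

Assume that $1,z_3,\dots,z_s$ are linearly independent over $\mathbb Q$. Then $W$ consists of all functions $x\mapsto\sum a_jx_j$, and $V_0$ is the direction of the intercept. Thus $k=s$, $d=2$, $d_1=1$, and

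$$\gamma=s/2 .$$

If $\kappa$ is the response probability at one of the doses, then $\sigma_W^2=\kappa(1-\kappa)>\sigma_V^2$.

The integer points of $W$ correspond to $a\in\mathbb Z^s$. Their distance from $V$ is comparable to

$$\max_{j\ge3}|a_j-a_1-(a_2-a_1)z_j|.$$

Condition (3.3) therefore holds if, for every $\epsilon>0$,

$$\inf_{q\in\mathbb N}\ q^{1/(s-2)+\epsilon}\max_{j\ge3}\operatorname{dist}(qz_j,\mathbb Z)>0.$$

By the Borel-Cantelli lemma this is true for almost all $(z_3,\dots,z_s)$. By Schmidt's theorem on simultaneous approximation (see Schmidt, 1980), it is also true whenever the $z_j$ are algebraic. For all these designs, efficiency is compatible with a bias of $\exp[-n^\beta]$ if $\beta<s/2$. If $\beta>s/2$, nothing can be gained asymptotically over the observed response rate at the dose in question.

**Example 4.3** Let $d<m$, and let $V$ be the graph of an $(m-d)\times d$ matrix $B$. For almost every $B$, neither $V$ nor $V^\perp$ contains a nonzero integer point, so that $k=m$ and $d_1=d$.

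If $B$ is uniformly distributed on a unit cube and $q\in\mathbb Z^d\setminus\{0\}$, then $Bq$ is uniformly distributed modulo $1$. The event $\operatorname{dist}(Bq,\mathbb Z^{m-d})\le|q|^{-\omega-\epsilon}$ thus has probability $O(|q|^{-d-\epsilon})$, which is summable over $q$. Hence (3.3) holds for almost every $B$. For almost every $d$-parameter exponential family on $m+1$ points, the critical exponent is therefore $(m+d)/(2d)$.

The results leave open the precise behaviour of $M_n(L_n)$ for $L_n$ of exact order $n^\gamma$, where Theorem 2.2 only places it strictly between the two bounds. They do not cover infinite sample spaces or curved sets of natural parameters.

## 5 Auxiliary results

Given $\eta$, let $\xi_n\in\mathbb R^m$ be the vector with components

$$\xi_n(x):=n^{-1/2}\sum_{j=1}^n\big(1_{\{x\}}(x_j)-P_\eta\{x\}\big),\qquad x=1,\dots,m.$$

The first lemma is a form of the decomposition of Hoeffding (1948).

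**Lemma 5.1** *Let $F$ be a polynomial of degree at most $n$. Under $P_\eta^n$,*

$$U_n[F]-F(\eta)-n^{-1/2}\langle I(\eta)^{-1}\nabla F(\eta),\xi_n\rangle\tag{5.1}$$

*has mean zero and is uncorrelated with $\xi_n$. If $\rho_n(F,\eta)$ denotes its variance, then*

$$n\,\mathbb E_\eta(U_n[F]-F(\eta))^2=\|\nabla F(\eta)\|^2_\eta+n\rho_n(F,\eta).\tag{5.2}$$

*Let $g_1,\dots,g_m$ be an orthonormal basis of the centred functions in $L^2(P_\eta)$. Let $c_\alpha$ be the Taylor coefficients of $z\mapsto F((1+\sum z_ig_i)P_\eta)$. Then*

$$\rho_n(F,\eta)\le\sum_{j=2}^{\deg F}(j/n)^j\sum_{|\alpha|=j}c_\alpha^2.\tag{5.3}$$

In particular, $\rho_n(F,\eta)=O(n^{-2})$ for fixed $F$, locally uniformly in $\eta$. Observe also that $\rho_n^{1/2}$ is a seminorm in $F$.

**Proof** Differentiating $\mathbb E_\eta U_n[F]=F(\eta)$ gives $n^{1/2}\mathbb E_\eta(U_n[F]\xi_n)=\nabla F(\eta)$. This proves the first assertion and (5.2).

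Write $U_n[F]$ as the orthogonal sum, over all subsets of the sample, of symmetric degenerate kernels $f_j$, where $j$ is the size of the subset. Then $\rho_n=\sum_{j\ge2}\binom nj\|f_j\|^2$. For centred $g$,

$$F((1+g)P_\eta)=\sum_j\binom nj\int f_j\,g^{\otimes j}\,dP_\eta^j .$$

Comparing coefficients, we obtain $\binom nj^2\|f_j\|^2=\sum_{|\alpha|=j}c_\alpha^2\,\alpha!/j!$. Now use $\alpha!\le j!$ and $\binom nj\ge(n/j)^j$. ∎

**Lemma 5.2** *Let $\kappa^{(n)}$ be unbiased to precision $L\in(0,\infty)$, and assume that $\mathbb E_{\eta_0}|\kappa^{(n)}-U_n[\kappa]|\le1$. Then, for $y\in V$ with $|y|\le L/(12n)$,*

$$\Big|\mathbb E_{\eta_0}\Big((\kappa^{(n)}-U_n[\kappa])\exp\Big[i\sum_{j=1}^ny(x_j)\Big]\Big)\Big|\le e^{-L/4}.$$

**Proof** For a unit vector $w\in V$, consider the entire function

$$f(z):=\mathbb E_{\eta_0}\Big((\kappa^{(n)}-U_n[\kappa])\exp\Big[z\sum_{j=1}^nw(x_j)\Big]\Big).$$

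We have $|f(z)|\le e^{n|z|}$. For real $z$, $f(z)$ is the bias at $\eta_0+zw$ multiplied by $(\int e^{zw}dP_{\eta_0})^n$. Hence $|f(z)|\le e^{n|z|-L}$ on the real line.

On the upper half disc of radius $b:=L/(4n)$, we thus have $\log|f|\le L/4$ on the arc and $\log|f|\le L/4-L$ on the diameter. The harmonic measure of the diameter at the point $it$ is $1-(4/\pi)\arctan(t/b)$. This exceeds $1/2$ for $0\le t\le b/3$. Since $\log|f|$ is subharmonic, $\log|f(it)|\le-L/4$ for these $t$. ∎

By the Laplace transform of a function $g$ we mean $\zeta\mapsto\int e^{\langle\zeta,x\rangle}g(x)\,dx$. The next lemma is a simple case of interpolation on separated sets, which goes back to Ingham (1936) and Kahane (1962).

**Lemma 5.3** *Let $T$ be a subset of a Euclidean space of dimension at most $m$. Assume that $0\in T$ and that the points of $T$ have mutual distances at least $1$. Then there is a smooth complex function, supported in the ball of radius $C$, whose Laplace transform $\chi$ satisfies*

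$$\chi(0)=1,\qquad\chi(2\pi it)=0\ \text{ for }t\in T\setminus\{0\},\qquad|\chi(\zeta)|\le Ce^{C|\operatorname{Re}\zeta|}(1+|\zeta|)^{-m-1}.$$

*The constant $C$ depends on $m$ only.*

**Proof** Let $\phi$ be the Laplace transform of a smooth probability density on the unit ball. Integration by parts gives $|\phi(\zeta)|\le Ce^{|\operatorname{Re}\zeta|}(1+|\zeta|)^{-m-1}$.

For a sufficiently large $A$, depending on $m$ only, the matrix $(\phi(2\pi iA(t-t')))_{t,t'\in T}$ therefore differs from the identity by at most $1/2$ in the operator norm of $\ell^1(T)$. Hence there are $a_{t'}$ with $\sum|a_{t'}|\le2$ and

$$\sum_{t'}a_{t'}\phi(2\pi iA(t-t'))=1_{\{0\}}(t)\qquad\text{for }t\in T.$$

Put $\chi(\zeta):=\phi(\zeta)\sum_{t'}a_{t'}\phi(A(\zeta-2\pi it'))$. The sum is the Laplace transform of a measure with total variation at most $2$ on the ball of radius $A$. This gives the remaining assertions. ∎

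For the last two lemmas, let $V_1:=V\cap V_0^\perp$. Write $\zeta'$ and $\zeta''$ for the components of $\zeta\in\mathbb C^m$ in the complexifications of $V_1$ and $V^\perp$. Let $\zeta'_1,\dots,\zeta'_{d_1}$ be the coordinates of $\zeta'$ in an orthonormal basis of $V_1$.

Let $\Lambda$ be the orthogonal projection of $\mathbb Z^m$ on $V_0^\perp=V_1\oplus V^\perp$. Since $V_0$ is spanned by integer vectors, $\Lambda$ is a lattice in $V_0^\perp$, with dual lattice $\mathbb Z^m\cap V_0^\perp$. Each $l\in\Lambda\setminus\{0\}$ is the projection of a point of $\mathbb Z^m\setminus V$ of norm at most $|l|+C$. Since $\Delta\le1$, there is a constant $C_0\ge1$ such that, for $R\ge1$,

$$l\in\Lambda\setminus\{0\}\text{ and }|l'|\le mR\quad\text{imply}\quad|l''|\ge\Delta(C_0R).\tag{5.4}$$

The following lemma provides estimators of zero with an extremely small bias and a prescribed gradient.

**Lemma 5.4** *Let $\mathcal K\subset V$ be a closed ball. There is a constant $C$, and for every $\varepsilon\in(0,1]$ a constant $C_\varepsilon$, with the following property. Let $\hat\eta\in\mathcal K$, let $v\in V^\perp$ be a unit vector, and let $D\ge\varepsilon^{-2}$ and $R\ge C$ be integers with $\Delta(CR)\ge\varepsilon D^{-1/2}$. Then there is a polynomial $F$ of degree at most $CD$ such that*

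$$\sup_{\eta\in V}|F(\eta)|\le e^{-DR/2}\tag{5.5}$$

*and, for $\eta\in\mathcal K$, $r:=|\eta-\hat\eta|$ and $n\ge CD$,*

$$|\nabla F(\eta)-v|\le C_\varepsilon(2^{-D}+D^{1/2}r)\,e^{CDr^2},\tag{5.6}$$

$$\rho_n(F,\eta)\le C_\varepsilon Dn^{-2}e^{CDr^2}.\tag{5.7}$$

**Proof** Constants may change from line to line. They depend only on $V$, $h$ and $\mathcal K$, and on $\varepsilon$ where indicated. We construct $F$ with complex coefficients. Taking real parts at the end preserves all three assertions.

(i). Put $\delta:=\varepsilon D^{-1/2}$. For $j\in\mathbb Z^{d_1}$ let

$$\Lambda_j:=\{l\in\Lambda:\ l'\in R\,(j+[-\tfrac12,\tfrac12)^{d_1})\}.$$

By (5.4), the points $l''$, $l\in\Lambda_j$, have mutual distances at least $\delta$. Apply Lemma 5.3 in $V^\perp$ with $T=\{l''/\delta:l\in\Lambda_0\}$, and put

$$H(\zeta''):=\langle v,\zeta''\rangle\,\chi(\zeta''/\delta)^2 .$$

Then $H(0)=0$ and $\nabla H(0)=v$. Both $H$ and $\nabla H$ vanish at $2\pi il''$ for $l\in\Lambda_0\setminus\{0\}$. The decay of $\chi$ and the separation of the points give, for every $j$,

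$$\sum_{l\in\Lambda_j}|H(\zeta''+2\pi il'')|\le C\delta\exp[C|\operatorname{Re}\zeta''|/\delta].\tag{5.8}$$

Next, let

$$G(\zeta'):=\prod_{\nu=1}^{d_1}\Big(\frac{\sinh(\zeta'_\nu/R)}{\zeta'_\nu/R}\Big)^{DR}.$$

This is the Laplace transform of a convolution of uniform densities, which is continuous and supported in $[-D,D]^{d_1}$. Define

$$\Phi(\zeta):=\sum_{l\in\Lambda}G(\zeta'-\hat\eta'+2\pi il')\,H(\zeta''+2\pi il'').$$

Write $\Phi=\Phi_0+\Phi_1$, where $\Phi_0$ is the sum over $\Lambda_0$. The properties of $H$ imply

$$\Phi_0=0\text{ on }V,\qquad\nabla\Phi_0(\hat\eta)=v.\tag{5.9}$$

(ii). We have $|\sinh z/z|\le\cosh(\operatorname{Re}z)\min\{1,1/|\operatorname{Im}z|\}$. If $|\operatorname{Im}\zeta|\le1$, $l\in\Lambda_j$ and $j_\nu\ne0$, then

$$|\operatorname{Im}\zeta'_\nu+2\pi l'_\nu|\ge\pi|j_\nu|R-1\ge2|j_\nu|R .$$

Each such coordinate thus contributes a factor $(2|j_\nu|)^{-DR}$ to the bound for $G$. Using (5.8) and summing over $j$, we obtain for $|\operatorname{Im}\zeta|\le1$

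$$|\Phi_0(\zeta)|\le C\delta B(\zeta),\qquad|\Phi_1(\zeta)|\le C\delta\,2^{-DR}B(\zeta),\tag{5.10}$$

where

$$B(\zeta):=\exp[C|\operatorname{Re}\zeta''|/\delta]\prod_{\nu=1}^{d_1}\cosh\big(\operatorname{Re}(\zeta'_\nu-\hat\eta'_\nu)/R\big)^{DR}.$$

(iii). The function $G(\zeta'-\hat\eta')H(\zeta'')$ is the Laplace transform of a continuous function on $V_0^\perp$ with support in a ball of radius $C(D+1/\delta)\le CD$. The series for $\Phi$ converges absolutely by (ii). By Poisson's summation formula, $\Phi$ is therefore a finite linear combination of functions $e^{\langle\zeta,N\rangle}$ with $N\in\mathbb Z^m$ and $\sum_x|N(x)|\le C_1D$.

Let $\hat p(x):=P_{\hat\eta}\{x\}$ and $N_x:=\lceil C_2D\hat p(x)\rceil$. Here $C_2$ is chosen so large that $N_x\ge(C_1+m)D$ for all $x\in X$ and $\hat\eta\in\mathcal K$. Put

$$Q(\zeta):=\prod_{x\in X}\big(P_\zeta\{x\}/\hat p(x)\big)^{N_x},\qquad F:=Q\Phi .$$

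Since $e^{\zeta(x)}=P_\zeta\{x\}/(h(x)P_\zeta\{0\})$, the function $F$ is a polynomial of degree at most $C_3D$. (For $|\operatorname{Im}\zeta|\le1$ we have $\operatorname{Re}Z(\zeta)>0$, so that (2.1) defines a complex measure $P_\zeta$.)

(iv). Let $\eta\in V$ and $|\eta|_\infty:=\max_x|\eta(x)|$. Since $\eta''=0$ and $\cosh t\le e^{|t|}$,

$$B(\eta)\le\exp[CD+mD|\eta|_\infty].$$

Since $\min_xP_\eta\{x\}\le Ce^{-|\eta|_\infty}$ and $N_x\ge mD$,

$$Q(\eta)\le\exp[CD-mD|\eta|_\infty].$$

By (5.9) and (5.10), $|F(\eta)|\le e^{CD}2^{-DR}$. For $R$ larger than a constant, this implies (5.5).

(v). Let $\zeta\in\mathbb C^m$ be within distance $1$ of $\mathcal K$, and put $g(x):=P_\zeta\{x\}/\hat p(x)-1$. Then $|g(x)|\le C|\zeta-\hat\eta|$ and $\sum_x\hat p(x)g(x)=0$. From $|1+g|\le\exp[\operatorname{Re}g+|g|^2/2]$ and $|N_x-C_2D\hat p(x)|\le1$ we obtain

$$|Q(\zeta)|\le C\exp[CD|\zeta-\hat\eta|^2].$$

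To bound $B$, use $\cosh t\le e^{t^2/2}$ and

$$C|\zeta''|/\delta\le C^2\varepsilon^{-2}+D|\zeta-\hat\eta|^2 .$$

Together with (5.10), this gives

$$|F(\zeta)|\le C_\varepsilon D^{-1/2}\exp[CD|\zeta-\hat\eta|^2].\tag{5.11}$$

The same bound holds for $Q\Phi_1$, with the additional factor $2^{-DR}$.

By (5.9) and $Q(\hat\eta)=1$, we have $\nabla(Q\Phi_0)(\hat\eta)=v$. Cauchy's inequalities on balls of radius $D^{-1/2}$ give $|\nabla(Q\Phi_1)(\hat\eta)|\le C_\varepsilon2^{-D}$. They also bound the second derivatives of $F$ on the segment from $\hat\eta$ to $\eta$ by $C_\varepsilon D^{1/2}e^{CDr^2}$. This proves (5.6).

(vi). There is $b_0>0$, depending on $\mathcal K$, with the following property. If $\eta\in\mathcal K$ and $\max|z_i|\le b\le b_0$, then $(1+\sum z_ig_i)P_\eta=P_\zeta$ for some $\zeta$ with $|\zeta-\eta|\le Cb\le1$. By (5.11) and Parseval's identity on the polydisc, the coefficients of Lemma 5.1 satisfy

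$$\sum_{|\alpha|=j}|c_\alpha|^2\le C_\varepsilon D^{-1}b^{-2j}\exp[CD(r^2+b^2)].$$

For $2\le j\le C_3D$ choose $b^2:=b_0^2\,j/(C_3D)$. The right side is then at most $C_\varepsilon D^{-1}e^{CDr^2}(CD/j)^j$. By (5.3),

$$\rho_n(F,\eta)\le C_\varepsilon D^{-1}e^{CDr^2}\sum_{j\ge2}(CD/n)^j .$$

This implies (5.7) as soon as $n/D$ exceeds a constant independent of $\varepsilon$. ∎

The last lemma is a standard transference argument (see Cassels, 1957, Chapter V).

**Lemma 5.5** *If (3.3) holds for some $\epsilon\ge0$ and $c>0$, there is a constant $C$ such that*

$$\Gamma(CR^{1+m\epsilon})\le CR^{-\omega+m\epsilon}\qquad\text{for }R\ge1.$$

**Proof** The projection $\Lambda_W$ of $\mathbb Z^m\cap W$ on $V_0^\perp$ is a lattice in $W_1:=V_1\oplus(W\cap V^\perp)$. Let

$$\mathcal B:=\{y\in W_1:\ |y'|\le R,\ |y''|\le\tfrac c2(C_0R)^{-\omega-\epsilon}\}.$$

By (5.4), $\mathcal B$ contains no nonzero point of $\Lambda_W$. Its successive minima are therefore at least $1$. Since $\omega(k-d)=d_1$, its volume is at least a constant multiple of $R^{-m\epsilon}$.

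By Minkowski's second theorem, the product of the successive minima, multiplied by the volume, is bounded by a constant depending on the lattice only. Hence the largest minimum is at most $CR^{m\epsilon}$, and

$$W_1=\Lambda_W+CR^{m\epsilon}\mathcal B .$$

Finally, every point of $V_0$ is within a bounded distance of $\mathbb Z^m\cap V_0$. Thus every $u\in W$ can be written as $l+y+e$ with $l\in\mathbb Z^m\cap W$, $y\in V$, $|y|\le CR^{1+m\epsilon}$ and $|e|\le CR^{-\omega+m\epsilon}$. ∎
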